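# The Accelerated Greedy Randomized Kaczmarz Algorithm: Counterexamples and a Short Proof of a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Liu and Zhang state that their accelerated greedy randomized Kaczmarz (AGRK) algorithm converges linearly with an explicit error estimate. This theorem cannot be proved as stated, because both of its assertions are false. The estimate fails at the first step for a 3×2 matrix, and for an admissible constant parameter and a suitable initial vector the iterates diverge on the 4×4 identity matrix. We give a short, self-contained proof of a corrected estimate for consistent row-normalized systems. It assumes that the sampled row submatrices have full column rank, exchanges the two norms, keeps the random rate inside the expectation, and includes a factor for changes of the submatrix. If the greedy index sets are accumulated from a set of full column rank and the parameters stay bounded away from zero, it yields linear convergence.**

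***Index Terms*—consistent linear systems, greedy randomized Kaczmarz, Nesterov acceleration, counterexample, Lyapunov function.**

## I. Introduction

Let

$$Ax=b \tag{1}$$

be a consistent linear system in which $A\in\mathbb R^{m\times n}$ has full column rank and rows of unit length, and let $x_*$ be its solution. The randomized Kaczmarz algorithm of Strohmer and Vershynin [1] repeatedly projects onto the hyperplane of a random equation. The greedy randomized Kaczmarz (GRK) algorithm of Bai and Wu [2] samples only equations with large residuals. Liu and Wright [3], adapting Nesterov's accelerated coordinate descent [4], obtained an accelerated randomized Kaczmarz (ARK) algorithm that samples all rows uniformly. Liu, Liu and Zhang [5] combined these two ideas in the AGRK algorithm. Their main result [5, Theorem 1] asserts linear convergence together with an error estimate.

Greedy selection and momentum are known to be hard to combine. Lu, Freund and Mirrokni [6] explain why the usual Lyapunov argument breaks down for accelerated greedy coordinate descent. They, and independently Locatello et al. [7], obtain guarantees by keeping the momentum update random. Su et al. [8] prove linear convergence of GRK with small heavy-ball momentum and report numerical divergence for a larger value.

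Our aim was a simpler proof of [5, Theorem 1] at full strength. **No such proof exists, since the theorem is false.** We refute its error estimate and its convergence assertion separately. We also prove a corrected estimate for sampled submatrices of full column rank. It gives linear convergence for a modified selection rule with parameters bounded away from zero. It does not establish convergence of the unmodified algorithm.

The Lyapunov function and the one-step inequality below come from [3], [4] and are also used in [5]. Tu et al. [9] give a related analysis for constant parameters and independent, identically distributed samples. A hyperbolic-sine bound of the kind we use appears for the deterministic method in [10, Sec. 2.2]. Our contribution consists of the counterexamples, the corrected statement for adaptive sets and parameters, and a shorter derivation. The singular value computation of [5] becomes a one-line inequality, and its coupled recurrences and matrix diagonalization become one application of convexity. The side condition $\gamma_k\le1/\sqrt{\lambda_{k+1}}$ of [5, Proposition 1] is not needed.

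Section II recalls the algorithm and the claim made for it. Section III proves the corrected estimate, Section IV gives the counterexamples, and Section V concludes.

## II. The AGRK algorithm

We write $A^{(i)}$ for row $i$ of $A$, and $A_{\mathcal U}$ for the submatrix with rows indexed by $\mathcal U$. The Euclidean norm is $\|\cdot\|$. For a positive semidefinite $M$, we put $\|x\|_M^2=x^TMx$, and $M^\dagger$ is the pseudoinverse. As in [5], $\lambda_{\min}(M)$ is the smallest *nonzero* eigenvalue. The relation $M\preceq N$ means that $N-M$ is positive semidefinite.

With $r_k=b-Ax_k$, the greedy set at $x_k$ is

$$\mathcal G_k=\{i:\ |r_k^{(i)}|^2\ge\epsilon_k\},\qquad \epsilon_k=\frac12\Big(\max_i|r_k^{(i)}|^2+\frac{\|r_k\|^2}{m}\Big). \tag{2}$$

We state the iteration for a general selection rule, in which $\mathcal U_k$ and $\lambda_k$ may be any functions of the earlier indices $i_0,\dots,i_{k-1}$.

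**Algorithm 1** Accelerated Kaczmarz iteration

Start from $v_0=x_0$ and $\gamma_{-1}=0$. For $k=0,1,2,\dots$:

1. Select a nonempty set $\mathcal U_k$ of rows. Put $u_k=|\mathcal U_k|$ and $M_k=A_{\mathcal U_k}^TA_{\mathcal U_k}$, and choose $\lambda_k\in[0,\lambda_{\min}(M_k))$.
2. Let $\gamma_k$ be the larger root of
$$\gamma_k^2-\frac{\gamma_k}{u_k}=\beta_k\gamma_{k-1}^2,\qquad\text{where }\ \beta_k=1-\frac{\lambda_k\gamma_k}{u_k}. \tag{3}$$
3. Put
$$\alpha_k=\frac{u_k-\lambda_k\gamma_k}{\gamma_k(u_k^2-\lambda_k)},\qquad y_k=\alpha_kv_k+(1-\alpha_k)x_k,\qquad z_k=\beta_kv_k+(1-\beta_k)y_k.$$
4. Draw $i_k$ uniformly from $\mathcal U_k$ and put $g_k=(A^{(i_k)}y_k-b^{(i_k)})(A^{(i_k)})^T$.
5. Set $x_{k+1}=y_k-g_k$ and $v_{k+1}=z_k-\gamma_kg_k$.

Three rules concern us.

- The **AGRK rule** $\mathcal U_k=\mathcal G_k$ gives Algorithm 2 of [5].
- The **ARK rule** $\mathcal U_k=\{1,\dots,m\}$, with constant $\lambda_k$, gives the algorithm of [3].
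- The **cumulative rule** is $\mathcal U_k=\mathcal U_{k-1}\cup\mathcal G_k$, where $\mathcal U_{-1}$ is any set for which $A_{\mathcal U_{-1}}$ has full column rank.

Let $\mu_k=\min\{\lambda_0,\dots,\lambda_k\}$ and $S_k=\sum_{j=0}^k1/(2u_j)$, and define

$$\check\delta_k=\prod_{j=0}^k\Big(1+\frac{\sqrt{\mu_k}}{2u_j}\Big),\qquad \hat\delta_k=\prod_{j=0}^k\Big(1-\frac{\sqrt{\mu_k}}{2u_j}\Big),\qquad D_k=\frac{(\check\delta_k-\hat\delta_k)^2}{4\mu_k}.$$

When $\mu_k=0$, we give $D_k$ its limiting value $S_k^2$. In this notation, [5, Theorem 1] reads as follows.

**Claim.** *Under the AGRK rule, for every $x_0$, the iterates converge linearly to $x_*$ in expectation, and*

$$\mathbb E\,\|x_{k+1}-x_*\|^2_{M_k^\dagger}<\frac{\|x_0-x_*\|^2}{D_k}. \tag{4}$$

The requirement in [5] that $x_0$ lie in the column space of $A^T$ is automatic, because $A$ has full column rank.

## III. Convergence analysis

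Let $\mathbb E_k$ denote expectation conditional on $i_0,\dots,i_{k-1}$. When $M_0,\dots,M_k$ are nonsingular, put $\kappa_0=1$ and

$$\kappa_j=\min\{\kappa\ge1:\ M_{j-1}\preceq\kappa M_j\}\quad(1\le j\le k),\qquad K_k=\kappa_0\cdots\kappa_k.$$

Let $\varphi_\mu(t)=\sinh^2(\sqrt\mu\,t)/\mu$ for $\mu>0$, and let $\varphi_0(t)=t^2$.

**Theorem 1.** *Run Algorithm 1 with any selection rule from $x_0\ne x_*$. If $M_0,\dots,M_k$ are nonsingular for every outcome, then*

$$\mathbb E\Big[\frac{D_k}{K_k}\,\|x_{k+1}-x_*\|^2\Big]<\|x_0-x_*\|^2_{M_0^{-1}}. \tag{5}$$

*The same holds with $D_k$ replaced by $\varphi_{\mu_k}(S_k)$, which is at least $D_k$.*

The algorithm commutes with translations, so in the proofs we take $x_*=0$ and $b=0$. We need three lemmas. The first holds for singular $M_k$ as well.

**Lemma 1.** *For every $k$ we have $\gamma_k>0$, $0<\beta_k\le1$, and*

$$z_k=x_k+u_k\gamma_k(y_k-x_k). \tag{6}$$

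*Proof:* Drop the index $k$, and note that $\lambda<\operatorname{tr}M=u\le u^2$. For $k=0$ we have $\gamma=1/u$ and $\beta=1-\lambda/u^2>0$. For $k\ge1$, by induction, the quadratic $t^2-t/u-(1-\lambda t/u)\gamma_{k-1}^2$ is negative at $t=1/u$. Hence $\gamma>1/u$, and (3) gives $\beta>0$. In both cases $\beta\le1$.

The definition of $\alpha$ says that $\beta=\alpha\gamma(u-\lambda/u)$, which is equivalent to $\beta+(1-\beta)\alpha=u\gamma\alpha$. Multiplying by $v-x$ gives (6). ∎

**Lemma 2.** *If $M_k$ is nonsingular and $H=M_k^{-1}$, then*

$$\mathbb E_k\big[\|v_{k+1}\|_H^2+\gamma_k^2\|x_{k+1}\|^2\big]\le\beta_k\big(\|v_k\|_H^2+\gamma_{k-1}^2\|x_k\|^2\big). \tag{7}$$

*Proof:* Drop the index $k$ and put $a=(A^{(i_k)})^T$, so that $g=aa^Ty$. Evaluating $aa^T\preceq M$ at the vector $Ha$ gives $(a^THa)^2\le a^THa$. Thus $a^THa\le1$, and

$$\|g\|_H^2\le(a^Ty)^2=\|y\|^2-\|x_{k+1}\|^2. \tag{8}$$

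Since $v_{k+1}=z-\gamma g$ and $\mathbb E_k[Hg]=y/u$, the left side of (7) is at most

$$\|z\|_H^2-\frac{2\gamma}{u}\langle z,y\rangle+\gamma^2\|y\|^2.$$

Convexity and $\lambda H\preceq I$ give $\|z\|_H^2\le\beta\|v\|_H^2+(\gamma/u)\|y\|^2$. Using this in the first term and (6) in the second, we obtain the upper bound

$$\beta\|v\|_H^2+\Big(\gamma^2-\frac\gamma u\Big)\big(2\langle x,y\rangle-\|y\|^2\big).$$

Now apply (3) and $2\langle x,y\rangle-\|y\|^2\le\|x\|^2$. ∎

**Lemma 3.** *Put $Q_k=1/(\beta_0\cdots\beta_k)$ and $W_k=\gamma_k^2Q_k$. For every outcome,*

$$W_k>\varphi_{\mu_k}(S_k)\ge D_k.$$

*Proof:* Write $\mu=\mu_k$ and $\varphi=\varphi_\mu$, and put $Q_{-1}=1$, $W_{-1}=0$. Multiplying the two equations in (3) at step $j$ by $Q_j$ gives

$$W_j-W_{j-1}=\frac{\sqrt{W_jQ_j}}{u_j}>0,\qquad Q_j-Q_{j-1}=\lambda_j(W_j-W_{j-1}).$$

Summing the second identity shows that $Q_j\ge1+\mu W_j$ for $j\le k$.

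The function $\varphi$ is a strictly convex increasing bijection of $[0,\infty)$, and $\varphi'=2\sqrt{\varphi(1+\mu\varphi)}$. Writing $W_j=\varphi(t_j)$, we get

$$\frac{\varphi'(t_j)}{2u_j}\le W_j-W_{j-1}<\varphi'(t_j)(t_j-t_{j-1}).$$

Dividing by $\varphi'(t_j)$ and summing gives $t_k>S_k$, which is the first inequality.

For the second, let $e_l$ be the $l$th elementary symmetric polynomial in the numbers $\sqrt\mu/(2u_j)$, $0\le j\le k$. Then $e_l\le(\sqrt\mu S_k)^l/l!$, so

$$0\le\check\delta_k-\hat\delta_k=2\sum_{l\text{ odd}}e_l\le2\sinh(\sqrt\mu S_k).$$

This settles the case $\mu>0$. For $\mu=0$ we have $\varphi(S_k)=D_k$. ∎

*Proof of Theorem 1:* Put $\Phi_0=\|x_0\|^2_{M_0^{-1}}$ and

$$\Phi_{j+1}=\|v_{j+1}\|^2_{M_j^{-1}}+\gamma_j^2\|x_{j+1}\|^2.$$

Since $\kappa_j\ge1$, and $M_j^{-1}\preceq\kappa_jM_{j-1}^{-1}$ for $j\ge1$, Lemma 2 gives $\mathbb E_j\Phi_{j+1}\le\beta_j\kappa_j\Phi_j$ for $0\le j\le k$. The number $Q_j/K_j$ is determined before $i_j$ is drawn. Multiplying by it and iterating expectations, we find

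$$\mathbb E\Big[\frac{W_k}{K_k}\|x_{k+1}\|^2\Big]\le\mathbb E\Big[\frac{Q_k}{K_k}\Phi_{k+1}\Big]\le\Phi_0.$$

Lemma 3 gives both strict inequalities unless $x_{k+1}=0$ for every outcome. In that case they follow from $\Phi_0>0$. ∎

**Corollary 1.** *Under the cumulative rule or the ARK rule, with $x_0\ne x_*$, estimate (5) holds for all $k$ with $K_k=1$. If also $\lambda_j\ge\lambda>0$ for all $j$ and all outcomes, then*

$$\mathbb E\,\|x_{k+1}-x_*\|^2<\frac{\lambda\,\|x_0-x_*\|^2_{M_0^{-1}}}{\sinh^2\big((k+1)\sqrt\lambda/(2m)\big)}, \tag{9}$$

*so the convergence is linear. Every constant choice $\lambda_j=\lambda\in(0,\lambda_{\min}(M_0))$ is admissible.*

*Proof:* Here $M_0$ is nonsingular and $M_0\preceq M_1\preceq\cdots$. This gives $K_k=1$ and the last assertion. For (9), use $S_k\ge(k+1)/(2m)$ and the fact that $\varphi_\mu(t)$ is nondecreasing in both $\mu$ and $t$. ∎

**Remark 1.** For the ARK rule with constant $\lambda<\lambda_{\min}(A^TA)$, estimate (5) recovers the bound (5.3) of [3] for matrices of full column rank. For either rule in Corollary 1, put $\sigma=\lambda_{\min}(M_0)$. Since $M_k^{-1}\preceq M_0^{-1}\preceq I/\sigma$, we also have

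$$\mathbb E\big[D_k\|x_{k+1}-x_*\|^2_{M_k^{-1}}\big]<\sigma^{-2}\|x_0-x_*\|^2.$$

Thus, when $\sigma\ge1$, these rules satisfy (4) with its original norms, provided $D_k$ is moved inside the expectation.

**Remark 2.** The formula for $x_{k+1}$ is used only in (8), where an upper bound on $\|x_{k+1}\|$ suffices. Theorem 1 and Corollary 1 therefore remain true if $x_{k+1}$ is the projection of $y_k$ onto the equation with the largest absolute residual at $y_k$, while $v_{k+1}$ still uses the random row. This semi-greedy device is due to [6], [7].

## IV. Counterexamples

The argument in [5] has four gaps.

1. It inverts $M_k$, which is singular whenever $u_k<n$.
2. The induction after its equation (14) identifies the norms induced by $M_{k-1}^{-1}$ and $M_k^{-1}$.
3. Its equation (15) moves a random coefficient outside an expectation.
4. Its last display exchanges the Euclidean and weighted norms.

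The next theorem shows that no other argument can establish the Claim.

**Theorem 2.** *Under the AGRK rule, the following hold.*

*(a) There are a $3\times2$ system and an initial vector for which $M_0$ is nonsingular and (4) fails at $k=0$ for every admissible $\lambda_0$.*

*(b) For $A=I_4$, $b=0$, $x_0=(10,7,4,3)^T$ and $\lambda_k\equiv1/64$, the iterates are deterministic and*

$$\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=(112/81)^{1/3}>1.$$

*(c) Estimate (5) becomes false if $K_k$ is omitted, even when $M_0,\dots,M_k$ are nonsingular.*

In all three examples $b=0$ and $x_*=0$. In (a) and (c) we put $s=1/10$ and $c=\sqrt{1-s^2}$.

### A. Failure of the error estimate

*Proof of Theorem 2(a):* Let $A$ have rows $(c,s)$, $(-c,s)$ and $(1,0)$, and let $x_0=(0,1)^T$. The squared residuals are $s^2,s^2,0$. Hence $\epsilon_0=5s^2/6$, $\mathcal U_0=\{1,2\}$ and $M_0=\operatorname{diag}(2c^2,2s^2)$.

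For every admissible $\lambda_0$ we have $D_0=1/16$, so the right side of (4) is $16$. Since $y_0=x_0$, the next iterate is $x_1=(\mp sc,\,c^2)^T$. For both outcomes,

$$\|x_1\|^2_{M_0^{-1}}=\frac{s^2}{2}+\frac{c^4}{2s^2}=49.01>16.\qquad∎$$

### B. Divergence on the identity matrix

In this example a projection sets one coordinate to zero, and momentum then carries that coordinate past zero. Eventually its modulus at each visit exceeds its modulus at the previous one. We first describe the iteration when all sets are singletons.

**Lemma 4.** *Suppose $u_k=1$ and $\lambda_k=\lambda=1/64$ for all $k$. Then for $k\ge1$,*

$$y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad \theta_k=\frac{\gamma_{k-1}-1}{\gamma_k+\lambda\gamma_{k-1}^2}. \tag{10}$$

*The sequence $\theta_k$ increases from $\theta_1=0$ to the limit $7/9$, and*

$$0.276<\theta_2<0.277,\qquad0.421<\theta_3<0.422,\qquad0.511<\theta_4<0.512. \tag{11}$$

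*Proof:* By (6), $v_k=x_{k-1}+\gamma_{k-1}(x_k-x_{k-1})$. Therefore

$$y_k-x_k=\alpha_k(\gamma_{k-1}-1)(x_k-x_{k-1}).$$

Equation (3) gives $(1-\lambda\gamma_k)(\gamma_k+\lambda\gamma_{k-1}^2)=\gamma_k(1-\lambda)$. Hence $\alpha_k=1/(\gamma_k+\lambda\gamma_{k-1}^2)$, which proves (10).

We have $\gamma_0=1$ and $\gamma_k=F(\gamma_{k-1})$, where $F=F(t)$ is the positive solution of $F-t^2/F=1-\lambda t^2$. For $1\le t\le8$ this equation implies $t\le F\le t+1$, and differentiation gives

$$F'=\frac{2tF}{F^2+t^2}\,(1-\lambda F)\in(0,1].$$

The only fixed point of $F$ in $[1,8]$ is $8$, so $\gamma_k$ increases to $8$.

Next, $\theta_k=T(\gamma_{k-1})$ with $T(t)=(t-1)/(F+\lambda t^2)$. On $[1,8]$, the numerator of $T'$ satisfies

$$F+\lambda t^2-(t-1)(F'+2\lambda t)\ge1-\lambda t^2+2\lambda t>0.$$

Thus $\theta_k$ increases from $T(1)=0$ to $T(8)=7/9$.

Finally, the quadratic formula gives, with errors below $10^{-5}$,

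$$\gamma_1\approx1.60675,\quad\gamma_2\approx2.15670,\quad\gamma_3\approx2.66964,\quad\gamma_4\approx3.15068.$$

Substitution in (10) gives (11). ∎

*Proof of Theorem 2(b):* Run Algorithm 1 with the prescribed sets

$$\{1\},\ \{2\},\{3\},\{4\},\ \{2\},\{3\},\{4\},\ \dots$$

The value $1/64$ is admissible, since $\lambda_{\min}(M_k)=1$. We will show that each prescribed set equals $\mathcal G_k$. By induction on $k$, this run is then the AGRK run.

*The trajectory.* Step $k$ forms $y_k$ and sets the selected coordinate to zero. Since $y_0=x_0$ and $\theta_1=0$,

$$x_1=(0,7,4,3)^T,\qquad x_2=(0,0,4,3)^T.$$

By (10), the first coordinate stays zero from then on, and no coordinate moves before it is first selected.

For $k\ge1$, let $\xi$ be the entry of $x_k$ selected at step $k$, and put $w_k=|\xi|$. In $x_{k+1},x_{k+2},x_{k+3}$ this coordinate takes the values

$$0,\qquad-\theta_{k+1}\xi,\qquad-\theta_{k+1}(1+\theta_{k+2})\xi,$$

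and it is then selected again. Hence

$$(w_1,w_2,w_3)=(7,4,3),\qquad w_{k+3}=\theta_{k+1}(1+\theta_{k+2})\,w_k. \tag{12}$$

For $k\ge1$, the vector $x_{k+2}$ has exactly two nonzero entries. The selected one has modulus $w_{k+2}$, and the other has modulus $\theta_{k+1}w_k$.

*The ratio of the two entries.* Put $q_k=\theta_{k+1}w_k/w_{k+2}$ and $h_k=\theta_k/(1+\theta_k)$. The sequence $h_k$ increases to $7/16$. By (11), $h_4>0.338$, and the three numbers

$$q_1=\frac{7\theta_2}{3},\qquad q_2=\frac{4h_3}{7\theta_2},\qquad q_3=\frac{3h_4}{4\theta_3}$$

are less than $0.65$. By (12) and monotonicity,

$$\frac{q_{k+3}}{q_k}=\frac{\theta_{k+4}(1+\theta_{k+2})}{\theta_{k+3}(1+\theta_{k+4})}\le\frac{h_{k+4}}{h_{k+3}}\le\frac{h_{k+6}}{h_{k+3}}.$$

So $q_k/h_{k+3}$ is nonincreasing along each residue class modulo $3$. For all $k\ge1$ it follows that

$$q_k<\frac7{16}\cdot\frac{0.65}{0.338}<0.842<\sqrt{5/7}. \tag{13}$$

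*The greedy sets.* Let $w$ be the largest modulus of an entry of $x_k$, and let another entry have modulus $\rho<\sqrt{5/7}\,w$. Then (2) gives

$$w^2\ge\epsilon_k\ge\frac12\Big(w^2+\frac{w^2+\rho^2}{4}\Big)>\rho^2.$$

The first index therefore belongs to $\mathcal G_k$ and the second does not. In $x_0,x_1,x_2$, the ratio of the modulus of any other entry to that of the prescribed one is at most $3/4<\sqrt{5/7}$. For later iterates, (13) applies. Thus $\mathcal G_k$ is the prescribed singleton for every $k$.

*Growth.* By (12), $w_{k+3}/w_k\to\frac79\cdot\frac{16}9=\frac{112}{81}$. Since $w_k\le\|x_k\|\le2w_k$, the stated limit follows. ∎

**Remark 3.** This example satisfies $\lambda_k<\lambda_{\min}(A^TA)$ and the side condition $\gamma_k\le1/\sqrt{\lambda_{k+1}}$ of [5, Proposition 1]. Its parameter equals $(1-\sqrt{u_k/n})^{2p}$ with $p=3$, one of the choices used for Gaussian matrices in [5]. The left side of (4) is zero at every step, because $x_{k+1}$ satisfies the single selected equation. So even when (4) holds, it does not imply convergence.

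### C. Necessity of a factor for changing submatrices

*Proof of Theorem 2(c):* Let $A$ consist of $N$ copies of each of $(c,s)$ and $(c,-s)$, followed by the two rows $(s,c)$ and $(s,-c)$. Take $x_0=(1,0)^T$ and $\lambda_0=\lambda_1=1/100$.

The set $\mathcal U_0$ consists of the first $2N$ rows. Hence $M_0=2N\operatorname{diag}(c^2,s^2)$ and $x_1=s(s,\mp c)^T$. After division by $s^2$, the squared residuals at $x_1$ are $0$ and $0.0396$, each $N$ times, together with $1$ and $0.9604$ in the last two rows. Thus $1/2\le\epsilon_1/s^2\le3/4$, and $\mathcal U_1$ consists of the last two rows. The matrix $M_1=2\operatorname{diag}(s^2,c^2)$ is nonsingular, and both parameters are admissible.

Let $N\to\infty$. Then $\gamma_0=1/(2N)\to0$, so $v_1\to x_0$, $\gamma_1\to1/2$ and $\alpha_1\to1$. Consequently $y_1\to x_0$ and $\mathbb E\|x_2\|^2\to1-s^2$. Also $D_1=S_1^2>1/16$. Without $K_1$, the left side of (5) at $k=1$ therefore stays bounded away from zero, while the right side is $1/(2Nc^2)\to0$. ∎

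## V. Conclusion

Theorem 1 of [5] fails both as an error estimate and as a convergence statement. This does not contradict the experiments in [5], which concern other systems. For sampled submatrices of full column rank, the corrected estimate (5) follows from one Lyapunov inequality and one scalar convexity argument. It gives linear convergence under the cumulative and ARK rules when the parameters are bounded away from zero.

For the unmodified AGRK rule, $M_k$ may be singular and we have no useful bound on $K_k$. We leave open which choices of $\lambda_k$, if any, make that algorithm converge on every system.
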